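# Dimension-Free Bounds on Robustness to Sparse Diagonal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness metric $\nu$ is the largest spectral radius of $\operatorname{diag}(\gamma)M$ over the unit simplex, where $M$ is the nonnegative $n\times n$ magnitude matrix of the system. Its published upper bounds can be too large by a factor of order $n$. We show that, for every such $M$, the metric lies between $1$ and $3.14$ times the largest ratio of geometric mean to length among the cycles of $M$. The best possible constant exceeds $2.72$, and it tends to $e$ as the shortest cycle becomes long. We also extend the refined upper bound of Elsner and Hadeler to a two-parameter family in which every bound is attained. The cycle bounds can be evaluated in polynomial time, and they locate a destabilizing perturbation within a factor $3.14$ of the smallest. They do not determine $\nu$ exactly in general.

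## I. INTRODUCTION

This paper concerns how much diagonal uncertainty a stable linear time-invariant system can tolerate when the gains of its $n$ uncertain channels are summed. The reciprocal of this margin is the metric $\nu$ of Kjellqvist and Doyle [1]. It separates a network that one faulty component can destabilize from a network that fails only when many components deviate together.

Kjellson and Tegling [2] recently identified $\nu$ with the maximum of a spectral radius over a simplex. This gave them a refined upper bound, due to Elsner and Hadeler [3], and an exact algorithm based on global solvers. They name tighter bounds and scalable computation as open directions. Indeed, both the convex bound of [1], which is used for synthesis in [4], and its refinement can exceed $\nu$ by a factor of order $n$.

Our main result replaces the maximization over the simplex by a maximization over cycles, at the cost of a universal constant. For every nonnegative matrix $M$,
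$$\underline\nu\le\nu\le3.14\,\underline\nu,\qquad \underline\nu=\max_C\frac{M(C)^{1/|C|}}{|C|},$$
where $M(C)$ is the product of the entries along a cycle $C$ of length $|C|$. The constant cannot be lowered to $2.72$, and for matrices without short cycles the optimal constant is asymptotically $e$. We then prove a sharp family of upper bounds that contains the refined bound, carry the main result over to $\ell_2$-bounded uncertainty, and give an algorithm for the cycle bounds.

Comparing the spectral radius with the largest geometric mean of a cycle is classical [5], [6], but that comparison ignores the length of the cycle and can lose a factor $n$. For zero-one matrices, our result says that a large spectral radius forces a short cycle. Chvátal and Szemerédi [7] proved such statements under a minimum-degree assumption, with better constants. Their device of deleting vertices and adding shortcuts is an unweighted relative of the elimination arguments below. We know of no published explicit upper bound on $\nu$ whose gap is independent of $n$.

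## II. PRELIMINARIES

Let $\mathbf G$ be a stable causal linear time-invariant system with $n\ge2$ inputs and outputs. Its magnitude matrix $M\ge0$ collects the $\ell_1$ norms of the entries of its impulse response. Write $\mathcal D=\{\gamma\ge0:\mathbf 1^\top\gamma=1\}$ and $\Gamma=\operatorname{diag}(\gamma)$. For diagonal, $\ell_\infty$-stable, time-varying uncertainty, the metric has two static descriptions.

**Theorem 1** ([1], and [2, Proposition 2]). *With the convention $1/\infty=0$,*
$$\nu=\frac1{\inf\{\mathbf 1^\top\delta:\ \delta\ge0,\ I-\operatorname{diag}(\delta)M\text{ singular}\}}=\max_{\gamma\in\mathcal D}\rho(\Gamma M).\tag{1}$$

We use (1) to define $\nu$ for any nonnegative matrix, and show the matrix as an argument when needed. Let $s(M)=\max_iM_{ii}$ and $\bar\nu=\inf_{d>0}\max_{i,j}d_iM_{ij}/d_j$. The bounds to be improved are those of [3], stated in [2, Theorem 3]:
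$$\nu\le\bar\nu^{\rm ref}=\Big(1-\frac1n\Big)\bar\nu+\frac{s(M)}n\le\bar\nu.\tag{2}$$

A *closed walk* of length $k$ is a sequence of indices $C=(i_1,\dots,i_k)$. Its weight is $M(C)=\prod_{j=1}^kM_{i_ji_{j+1}}$, where $i_{k+1}=i_1$. It is a *cycle* if its indices are distinct. Let $w_k$ be the largest weight of a closed walk of length $k$. The *girth* is the least $k$ with $w_k>0$.

It is well known that $\bar\nu$ is the largest geometric mean of a cycle [5]. Since $w_1^2\le w_2$, this gives
$$\bar\nu=\max_{2\le k\le n}w_k^{1/k}.\tag{3}$$
Our bounds discount long cycles:
$$\underline\nu=\max_{1\le k\le n}\frac{w_k^{1/k}}k,\qquad \hat\nu=\max_{2\le k\le n}\Big(\frac{w_k}{(k-2)!}\Big)^{1/k}.\tag{4}$$

Every closed walk splits into cycles whose lengths add and whose weights multiply. The sequences $c_k=k^k$ and $c_k=(\max\{k-2,0\})!$ both satisfy $c_ic_j\le c_{i+j}$. Hence both maxima in (4) are attained on cycles, where for $\hat\nu$ a cycle of length one is traversed twice. For the same reason,
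$$w_k\le(k\underline\nu)^k\quad\text{and}\quad w_k\le(k-2)!\,\hat\nu^k\qquad\text{for all }k\ge2.\tag{5}$$

### A. Illustrative example

For the delayed ring of [1], $M$ is a cyclic permutation matrix and $\nu=1/n$. Here $\bar\nu=1$ and $\bar\nu^{\rm ref}=1-1/n$, so the refined bound is too large by the factor $n-1$. The only cycle of positive weight has length $n$, so $\underline\nu=1/n$ is exact. In a general network, many overlapping cycles contribute to the spectral radius, and the task is to limit their joint effect.

## III. DIMENSION-FREE BOUNDS FROM CYCLES

We close the feedback loop gradually and follow the weights of closed walks in the closed-loop matrix. A walk gains weight through detours to an index $v$. Two detours to the same index cut the walk into two closed walks, which restricts how large both gains can be.

To quantify this, fix positive numbers $g_2,g_3,\dots$ with $g_k^{1/k}\to\infty$, and set
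$$\theta_k=\frac{g_{k+1}}{g_k},\qquad\sigma_k=\sum_{j=2}^k\frac{g_jg_{k+2-j}}{g_{k+1}},\qquad F_k(\beta)=\max\{k,\ \theta_k+\beta\sigma_k\}.$$

**Proposition 2.** *Let $N\ge0$ and $\beta>0$ satisfy $w_l(N)\le\beta g_l$ for all $l\ge2$. Let $C=(i_1,\dots,i_k)$ be a closed walk with $k\ge2$ and $N(C)=\beta g_k$. If $\beta\sigma_k\le1$, then for every index $v$,*
$$\sum_{j=1}^k\frac{N_{i_jv}N_{vi_{j+1}}}{N_{i_ji_{j+1}}}\le F_k(\beta).$$

*Proof.* Call the terms $r_1,\dots,r_k$, and rotate $C$ so that $r_1$ is the largest. If $r_1\le1$, the sum is at most $k$. Assume therefore that $r_1>1$.

Inserting $v$ after $i_1$ gives a closed walk of length $k+1$ and weight $N(C)r_1$. Thus $r_1\le\theta_k$.

For $2\le j\le k$, the closed walks $(v,i_2,\dots,i_j)$ and $(v,i_{j+1},\dots,i_k,i_1)$ have lengths $j$ and $k+2-j$, both at least two. The product of their weights is $N(C)r_1r_j$. Hence $r_1r_j\le\beta g_jg_{k+2-j}/g_k$, and summing over $j$ gives
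$$\sum_{j=1}^kr_j\le r_1+\frac{\beta\sigma_k\theta_k}{r_1}.$$
The right side is convex in $r_1\in[1,\theta_k]$. Its value at $\theta_k$ is $\theta_k+\beta\sigma_k$, which exceeds its value at $1$ by $(\theta_k-1)(1-\beta\sigma_k)\ge0$. ∎

The next proposition turns this estimate into a stability certificate. A dot denotes the right derivative.

**Proposition 3.** *Let $\beta,\tau:[0,T)\to(0,\infty)$ be continuous and piecewise continuously differentiable, and put $B_k=\beta g_k\tau^{-k}$. Suppose that, for all $k\ge2$, we have $w_k(M)\le B_k(0)$ and*
$$\beta\sigma_k\le1,\qquad\frac{\tau\dot\beta}{\beta}-k\dot\tau\ge F_k(\beta)\qquad\text{on }[0,T).\tag{6}$$
*Then $\nu\le1/T$.*

*Proof.* Suppose that $\nu>1/T$. Shrinking a maximizer in (1) slightly gives $\gamma\ge0$ with $\mathbf 1^\top\gamma<1$ and $t_1:=1/\rho(\Gamma M)<T$. On $[0,t_1)$, define
$$N(t)=M(I-t\Gamma M)^{-1}=\sum_{j\ge0}t^jM(\Gamma M)^j.$$
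Then $N\ge0$, $N(0)=M$ and $\dot N=N\Gamma N$. We claim that, throughout $[0,t_1)$,
$$w_k(N(t))\le B_k(t)\qquad\text{for all }k\ge2.\tag{7}$$

Let $t_0$ be the supremum of those $t$ for which (7) holds on $[0,t]$, and suppose that $t_0<t_1$. By continuity, (7) holds at $t_0$. Near $t_0$, the entries of $\tau N$ are bounded and $\beta$ is bounded away from zero. Since $g_k^{1/k}\to\infty$, the inequality in (7) holds on a fixed neighborhood of $t_0$ for all large $k$.

Only finitely many closed walks remain. Those with $N(C)<B_k$ at $t_0$ keep this inequality for a positive time. If $N(C)=B_k$ at $t_0$, we apply Proposition 2 to $\tau N$. Together with (6), it gives, at $t_0$,
$$\frac{d}{dt}\ln N(C)=\sum_v\gamma_v\sum_{j=1}^k\frac{N_{i_jv}N_{vi_{j+1}}}{N_{i_ji_{j+1}}}\le(\mathbf 1^\top\gamma)\frac{F_k(\beta)}\tau<\frac{\dot B_k}{B_k}.$$
So these walks also satisfy $N(C)\le B_k$ for a positive time. This contradicts the choice of $t_0$ and proves (7).

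Now (1)–(3), applied to $N(t)$, give
$$\rho(\Gamma N(t))\le\bar\nu(N(t))\le\max_{2\le k\le n}B_k(t)^{1/k}.$$
The right side is bounded on $[0,t_1]$, because $t_1<T$. But $\Gamma N(t)$ has the eigenvalue $1/(t_1-t)$, a contradiction. ∎

Two choices of $g$, $\beta$ and $\tau$ now give the main result.

**Theorem 4.** *For every nonnegative $n\times n$ matrix $M$,*
$$\underline\nu\le\nu\le3.14\,\underline\nu,\tag{8}$$
$$\nu\le\hat\nu\le\min\{\bar\nu,\ 3.54\,\underline\nu\}.\tag{9}$$
*If the girth of $M$ is at least $L\ge3$, then also*
$$\hat\nu\le e\,L^{3/(2L)}\,\underline\nu.\tag{10}$$

*Proof.* If no cycle has positive weight, all the quantities vanish. Otherwise, let $C$ be a cycle of length $k$ attaining $\underline\nu$, and let $\gamma$ be uniform on its indices. A diagonal entry of $(\Gamma M)^k$ is at least $M(C)/k^k$, so $\nu\ge\underline\nu$.

*Proof of (9) and (10).* Take $g_k=(k-2)!$. Then $\theta_k=k-1$ and
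$$\sigma_k=\frac1{k-1}\sum_{j=2}^k\binom{k-2}{j-2}^{-1}\le1,$$
so $F_k(1)=k$. The choice $T=1/\hat\nu$, $\beta=1$, $\tau=T-t$ satisfies (6), and (5) gives the initial condition. Proposition 3 yields $\nu\le\hat\nu$. The inequality $\hat\nu\le\bar\nu$ follows from (3).

If the maximum defining $\hat\nu$ is attained at length $k$, then $\hat\nu\le R_k\underline\nu$, where
$$R_k=\frac{k}{((k-2)!)^{1/k}}\le e\Big(\frac{k^3}{2\pi}\Big)^{1/(2k)}.$$
Here we used $(k-2)!\ge k!/k^2$ and $k!\ge\sqrt{2\pi k}\,(k/e)^k$. The last expression decreases for $k\ge6$ and is below $3.51$ at $k=10$. Rounded upward, $R_2,\dots,R_9$ are
$$2,\quad3,\quad3.37,\quad3.50,\quad3.54,\quad3.54,\quad3.52,\quad3.50.$$
This proves (9). If the girth is at least $L\ge3$, then $k\ge L$ and $R_k\le ek^{3/(2k)}\le eL^{3/(2L)}$, which proves (10).

*Proof of the upper bound in (8).* Scale $M$ so that $\underline\nu=1$. Take $g_2=1$ and $\theta_k=k+\frac12$. Then $\sigma_2=2/5$.

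For $k\ge3$, the products $g_jg_{k+2-j}$ with $j=2$ and $j=k$ equal $g_k$. Because $\theta_k$ increases, each of the other $k-3$ products is at most $g_3g_{k-1}=\frac52g_k/(k-\frac12)$. Thus
$$\sigma_k\le\frac{18k-34}{4k^2-1}\le\frac58,$$
where the last step holds since $20k^2-144k+267$ has negative discriminant.

By concavity of the logarithm,
$$\ln\frac{(k+1)^{k+1}}{k^k}=1+\int_k^{k+1}\ln x\,dx\le1+\ln\theta_k.$$
Induction from $k=2$ gives $k^k\le4e^{k-2}g_k$. By (5), the initial condition of Proposition 3 therefore holds with $\tau(0)=1/e$ and $\beta(0)=4/e^2$.

We define $\beta$ and $\tau$ in two phases. In both, $\beta\le8/5$, so that $\beta\sigma_k\le1$. In the first phase, let
$$\dot\tau=-1,\qquad\frac1\beta+\frac54=\frac{e^2+5}4\sqrt{e\tau}.$$
This agrees with the initial values. Differentiation gives $\tau\dot\beta/\beta=\frac12+\frac58\beta$, so (6) holds. The phase ends when $\beta$ has increased to $8/5$. This happens at $\tau=\tau_*$, where
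$$e\tau_*=\Big(\frac{7.5}{e^2+5}\Big)^2<0.3665.$$

In the second phase, keep $\beta=8/5$ and let $\dot\tau=-1.57$ until $\tau$ reaches zero, at time $T$. Condition (6) holds because $F_2(8/5)=3.14$ and $F_k(8/5)\le k+\frac32\le1.57k$ for $k\ge3$.

The total duration satisfies
$$eT=1-e\tau_*\Big(1-\frac1{1.57}\Big)>0.8669.$$
Hence $\nu\le1/T<3.14$. ∎

Theorem 4 also locates a fragile part of the system. Suppose that $\nu>0$, and let $C$ be a cycle of length $k$ attaining $\underline\nu$. Put $\delta_i=1/(k\underline\nu)$ on $C$ and $\delta_i=0$ elsewhere. Then $\rho(\operatorname{diag}(\delta)M)\ge1$, so dividing $\delta$ by this spectral radius gives a feasible point of (1) of size at most $3.14/\nu$. Equal gains on a single feedback loop are thus always within a factor $3.14$ of the smallest destabilizing perturbation.

## IV. FURTHER BOUNDS AND COMPUTATION

### A. A sharp extension of the refined bound

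The bound (2) uses the estimate $w_k\le\bar\nu^k$. Allowing a prefactor in this estimate leads to a problem that can be solved exactly in every dimension.

**Theorem 5.** *Let $0<b\le a$. Suppose that every cycle of $M\ge0$ of length $k\ge1$ has weight at most $a^{k-1}b$. Then*
$$\nu\le\frac1n\Big(s(M)+\sum_{j=1}^{n-1}a^{j/n}b^{1-j/n}\Big).\tag{11}$$
*For every $n\geq 2$, all such $a,b$, and every value of $s(M)$ in $[0,b]$, some matrix satisfying the hypothesis attains equality.*

*Proof.* By continuity in $a$, it suffices to prove (11) for $b<a$. For $0\le s\le b$, put
$$\phi(x)=\frac{1+(a-s)x}{1+(b-s)x},\qquad x\ge0.$$
We prove the following claim by induction on the dimension.

*Claim.* Suppose that $M_{ii}\le s$ for all $i$, and that cycles of length $k\ge2$ have weight at most $a^{k-1}b$. If $\delta\ge0$ and $\prod_i\phi(\delta_i)<a/b$, then $I-\operatorname{diag}(\delta)M$ is nonsingular.

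Since $\phi\ge1$, we have $\phi(\delta_n)<a/b$, which is equivalent to $s\delta_n<1$. Thus the pivot $1-\delta_nM_{nn}$ is positive, which settles dimension one. In higher dimensions, its Schur complement is $I-\operatorname{diag}(\delta_1,\dots,\delta_{n-1})M'$, where
$$M'_{ij}=M_{ij}+\frac{\delta_nM_{in}M_{nj}}{1-\delta_nM_{nn}}\le M_{ij}+hM_{in}M_{nj},\qquad h=\frac{\delta_n}{1-s\delta_n}.$$
We show that $M'$ satisfies the hypotheses with $a'=a+hab$, $b'=b+hab$ and $s'=s+hab$. The diagonal condition follows from $M_{in}M_{ni}\le ab$.

Let $C=(i_1,\dots,i_k)$ be a cycle with $k\ge2$ that avoids $n$. Write
$$x_j=M_{i_ji_{j+1}},\qquad y_j=M_{i_jn}M_{ni_{j+1}},\qquad z_j=\max\{x_j,y_j/b\}.$$
Replacing $x_j$ by $y_j$ at $p\ge1$ positions of $\prod_jx_j$ gives the product of the weights of $p$ cycles through $n$. These have total length $k+p$, so that product is at most $a^kb^p$. Also $\prod_jx_j\le a^{k-1}b\le a^k$. It follows that $\prod_jz_j\le a^k$.

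The polynomial $u\mapsto\prod_j(x_j+u(z_j-x_j))$ has nonnegative coefficients, so it lies below its chord on $[0,1]$. Taking $u=hb/(1+hb)$ gives
$$M'(C)\le\prod_j(x_j+hbz_j)\le(1+hb)^{k-1}\big(a^{k-1}b+hba^k\big)=(a')^{k-1}b'.$$
The shift of the parameters leaves $\phi$ unchanged, and $a'/b'=a/(b\phi(\delta_n))$. The induction hypothesis therefore applies to $M'$, and the claim follows.

Now take $s=s(M)$, and let $R$ be the expression in parentheses in (11). Then
$$\phi(1/R)=\frac{\sum_{j=1}^{n}a^{j/n}b^{1-j/n}}{\sum_{j=0}^{n-1}a^{j/n}b^{1-j/n}}=\Big(\frac ab\Big)^{1/n}.$$
The function $\ln\phi$ is strictly increasing and concave, since its derivative is
$$\frac{a-b}{(1+(a-s)x)(1+(b-s)x)}.$$
Hence $\mathbf 1^\top\delta<n/R$ implies $\prod_i\phi(\delta_i)<a/b$. The claim and (1) give $\nu\le R/n$.

For equality, take the circulant matrix with $M_{ii}=s$ and $M_{i,i+j}=a^{1-j/n}b^{j/n}$ for $1\le j<n$, with indices modulo $n$. The steps $j$ along a cycle of length $k\ge2$ sum to at least $n$, so its weight is at most $a^{k-1}b$. Every row sums to $R$, so uniform $\gamma$ gives $\nu\ge R/n$. ∎

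The choice $a=b=\bar\nu$ in (11) is exactly $\bar\nu^{\rm ref}$. A strictly better choice exists whenever $w_2<\bar\nu^2$. In that case $a=\bar\nu e^t$ and $b=\bar\nu e^{-2t}$ are admissible for small $t>0$, and the sum in (11) has derivative $-(n-1)\bar\nu/2$ at $t=0$. Optimizing (11) is a convex problem in the two variables $\ln a$ and $\ln b$.

### B. Uncertainty bounded in $\ell_2$

For diagonal time-varying uncertainty measured by $\ell_2$ gains, robust stability is characterized by the $\mathcal H_\infty$ norm under constant diagonal scalings [8]. The counterpart of $\nu$ is therefore
$$\nu_2=\sup_{\gamma\in\mathcal D}\ \inf_D\|D\Gamma\mathbf GD^{-1}\|_{\mathcal H_\infty},$$
where $D$ ranges over positive diagonal matrices. The following estimate does not require $\mathbf G$ to be a positive system.

**Proposition 6.** *Let $H_{ij}=\|\mathbf G_{ij}\|_{\mathcal H_\infty}$. Then $\underline\nu(H)\le\nu_2\le\nu(H)\le3.14\,\underline\nu(H)$.*

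*Proof.* The scaled norm is at least every entry of $D\Gamma HD^{-1}$. Let $\gamma$ be uniform on a cycle attaining $\underline\nu(H)$. The geometric mean of these entries along the cycle equals $\underline\nu(H)$ for every $D$, which gives the first inequality.

The scaled norm is also at most $\|D\Gamma HD^{-1}\|_2$. For $A\ge0$, we have $\inf_D\|DAD^{-1}\|_2=\rho(A)$. Indeed, if $A>0$, the scaling that makes the left and right Perron vectors equal attains $\rho(A)$, and the general case follows by monotonicity and continuity. Thus $\nu_2\le\nu(H)$, and (8) completes the proof. ∎

### C. Algorithm for the cycle bounds

Let $d^{v,0}$ be the $v$th unit vector, and define the Bellman–Ford recursion
$$d^{v,k+1}_j=\max_i d^{v,k}_iM_{ij}.\tag{12}$$
Then $w_k=\max_vd^{v,k}_v$. Consequently, for $\eta\ge0$, the inequality $\hat\nu\le\eta$ holds exactly when there are nonnegative vectors with these initial values such that
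$$d_i^{v,k}M_{ij}\le d_j^{v,k+1}\quad(0\le k<n),\qquad d_v^{v,k}\le(k-2)!\,\eta^k\quad(2\le k\le n).$$
For fixed $d$, these are entrywise linear constraints on $M$. Moreover, $\ln\hat\nu$ is convex in the logarithms of the nonzero entries of $M$. The bound $\hat\nu$ shares both properties with $\bar\nu$.

A long cycle can be found from any of its indices, so few starting points need many steps of (12). Algorithm 1 exploits this by sampling. The idea is due to Ullman and Yannakakis [9], and a similar running time is known for finding shortest negative cycles [10].

> **Algorithm 1: Compute $\underline\nu$ and $\hat\nu$**
>
> **Input:** $M\ge0$ and a failure probability $\varepsilon\in(0,1)$.
>
> 1. Set $\tilde w_1=\dots=\tilde w_n=0$.
> 2. For each $q\in\{1,2,4,\dots\}$ with $q\le n$, repeat $\lceil(n/q)\ln(2/\varepsilon)\rceil$ times:
>    - Draw $v$ uniformly and run (12) for $K=\min\{2q,n\}$ steps.
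>    - Set $\tilde w_k\leftarrow\max\{\tilde w_k,d_v^{v,k}\}$ for $1\le k\le K$.
> 3. Return (4) with $\tilde w$ in place of $w$.

**Proposition 7.** *Let $M$ have at most $m\ge n$ nonzero entries. Count arithmetic operations, comparisons and roots at unit cost. Then $\underline\nu$ and $\hat\nu$ can be computed deterministically in $O(mn^2)$ operations. Algorithm 1 returns both with probability at least $1-\varepsilon$, using $O(mn\log n\log(2/\varepsilon))$ operations.*

*Proof.* One step of (12) costs $O(m)$. Running $n$ steps from every $v$ proves the first statement. In Algorithm 1, each of the $O(\log n)$ values of $q$ costs $O(mn\log(2/\varepsilon))$.

We always have $\tilde w_k\le w_k$. Fix a cycle attaining one of the maxima in (4), with $k$ distinct indices, and take $q$ with $q\le k<2q$. That maximum is found if some draw for this $q$ lies on the cycle. This includes a cycle of length one traversed twice. All draws miss with probability at most $(1-k/n)^{(n/q)\ln(2/\varepsilon)}\le\varepsilon/2$. A union bound over the two maxima completes the proof. ∎

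If $\underline\nu>0$, backtracking in (12) recovers a closed walk attaining it. This walk is a cycle, because $i^ij^j<(i+j)^{i+j}$. The sampled lower bound is always valid, whereas an upper bound that holds with certainty needs the deterministic version. For comparison, Karp's algorithm [11] computes $\bar\nu$ in $O(mn)$ operations.

## V. EXAMPLES

### A. Rings

For the ring of Section II-A, the choice $b=a^{1-n}$ is admissible in Theorem 5 for every $a\ge1$. The bound becomes $\frac1n\sum_{j=1}^{n-1}a^{j+1-n}$, which tends to the exact value $1/n$ as $a\to\infty$. Table I compares the bounds using their closed forms.

**Table I.** Ratio of each upper bound to $\nu$ for the ring.

| $n$ | $\bar\nu^{\rm ref}$ | $\hat\nu$ | $3.14\,\underline\nu$ | Infimum of (11) |
|---|---|---|---|---|
| 10 | 9 | 3.46 | 3.14 | 1 |
| 100 | 99 | 2.89 | 3.14 | 1 |
| 1000 | 999 | 2.74 | 3.14 | 1 |

### B. Exponentially decaying interactions

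A second family shows how much room is left in Theorem 4. Let $\kappa_L$ be the supremum of $\nu/\underline\nu$ over nonnegative matrices of all sizes with $\underline\nu>0$ and girth at least $L$.

**Proposition 8.** *We have $2.72<\kappa_1\le3.14$, and $e\le\kappa_L\le eL^{3/(2L)}$ for $L\ge3$. In particular, $\kappa_L\to e$ as $L\to\infty$.*

*Proof.* The upper bounds follow from Theorem 4. For the lower bounds, fix $\lambda>0$ and $n>L$. With indices modulo $n$, let $M_{i,i+j}=e^{-\lambda j/n}$ for $1\le j<n/L$, and let all other entries vanish.

The steps of a closed walk of positive weight sum to a positive multiple of $n$. Hence the girth is at least $L$, and $w_k\le e^{-\lambda}$ for all $k$. It follows that
$$\underline\nu\le\max_{k=1,2,\dots}\frac{e^{-\lambda/k}}k\le\frac1{e\lambda}.$$
Uniform $\gamma$ gives
$$\nu\ge\frac1n\sum_{1\le j<n/L}e^{-\lambda j/n}\ \longrightarrow\ \frac{1-e^{-\lambda/L}}\lambda\qquad(n\to\infty).$$
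Letting $\lambda\to\infty$ proves $\kappa_L\ge e$.

For $L=1$, take $\lambda=56\ln(8/7)\in(7,8)$. The function $e^{-\lambda/k}/k$ increases for $k<\lambda$ and decreases afterward. It equals $7^7/8^8$ at both $k=7$ and $k=8$. Therefore
$$\kappa_1\ge\frac{8^8}{7^7}\cdot\frac{1-(7/8)^{56}}{56\ln(8/7)}>2.722.\qquad∎$$

This limitation applies to every upper bound that depends only on $n$ and the largest cycle weight of each length. Given $M$, form a block diagonal matrix with one isolated copy of a heaviest cycle of each length. By [2, Proposition 7] and the arithmetic–geometric mean inequality, its metric equals $\underline\nu(M)$. Once $M$ is padded with zeros to the same size, such a bound cannot distinguish the two matrices. Its worst-case ratio to $\nu$ therefore exceeds $2.72$.

## VI. CONCLUSION

The spectral radius maximization of [2] is determined by a single cycle up to a factor of $3.14$. This reduces the worst-case gap of the upper bound from order $n$ to a constant, and it identifies a nearly minimal destabilizing perturbation without a global solver. The constant $e$ is optimal in the limit of large girth, and the refined bound of [2], [3] is one member of a sharp family. The exact universal constant remains open between $2.72$ and $3.14$. It also remains to test $\hat\nu$ in place of $\bar\nu$ in controller synthesis.
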